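# A Midpoint Proof of the Divide-and-Conquer Bound for Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer solver of Hsieh, Si and Dhillon trains a kernel support vector machine (SVM) by solving one subproblem per cluster and concatenating the solutions. Their main theorem bounds the error of this concatenation, in objective value and in distance, by the kernel values between clusters. We prove both bounds at once, with the original constants, by comparing each minimizer with a midpoint and adding the results. The proof uses no gradient, no Karush–Kuhn–Tucker (KKT) conditions, no case analysis and no limit. A small variation halves the distance bound and strengthens the other two theorems of their paper. A family of examples with two clusters shows that the resulting objective and distance constants are optimal.

## 1 Introduction

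Kernel SVMs are expensive to train because the kernel matrix couples every pair of samples. The DC-SVM algorithm of Hsieh, Si and Dhillon (2014) first ignores the couplings between clusters, and then starts a global solver from the resulting solution. Their Theorem 1 justifies this starting point: it is nearly optimal whenever the ignored kernel values have a small sum.

The original proof is elementary and has two stages. The first bounds the objective gap through an SVM with an auxiliary block-diagonal kernel. The second turns that gap into a distance, using a second-order expansion, the three cases of the KKT conditions, and a sign check on each coordinate.

We show that one stage is enough. The local solutions are suboptimal for the global problem, and the global solution is suboptimal for the local problems. These two gaps add up to an expression containing only between-cluster terms. By the parallelogram law, each gap supplies half of the lower bound needed for the distance estimate.

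Section 2 reviews earlier work. Section 3 contains the proof and two refinements, and Section 4 treats multiple levels. Section 5 gives the extremal examples, and Section 6 concludes. The proof of the main theorem depends on nothing that follows it.

## 2 Related Work

The closest work is Hsieh et al. (2014), whose results we cite by their arXiv numbering. We know of no earlier proof of their theorem simpler than their own. The cancellation in (4) below is their calculation, but they use only the sign of the local gap, whereas we also use its size. Wang et al. (2023) prove an analogue for optimal margin distribution machines by the same two stages as Hsieh et al.

The stability of definite quadratic programs is a classical subject (Daniel, 1973). A standard technique tests the first-order optimality condition of each problem at the solution of the other; Govender and Sinayskiy (2026) apply it to SVM duals with perturbed kernels. That technique can also be used to obtain our Theorem 2. Our proof of Theorem 1 compares function values only.

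The midpoint device is not new. It is the parallelogram argument behind the projection theorem in Hilbert space. In learning theory, Bousquet and Elisseeff (2002) compare the minimizers of two regularized objectives with points on the segment between them, in particular the midpoint, and add the inequalities. We borrow this idea and apply it to the SVM dual on a box and its faces. Cortes, Mohri and Talwalkar (2010) use stability arguments to bound the effect of kernel approximation on the learned hypothesis. Finally, the Cauchy–Schwarz step in our Theorem 3 is the ball test of safe screening (Ogawa et al., 2014).

## 3 The Bound with a Single Level

Let $x_1,\dots,x_n$ be samples with labels $y_i\in\{1,-1\}$. Let $K_{ij}=K(x_i,x_j)$ be their positive semidefinite kernel matrix, with smallest eigenvalue $\sigma_n\ge0$. The matrix $Q=\operatorname{diag}(y)K\operatorname{diag}(y)$ has the same eigenvalues as $K$, and $|Q_{ij}|=|K_{ij}|$. With $e$ the all-ones vector, the SVM dual without a bias term is

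$$
\min_{\alpha\in B}\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad B=[0,C]^n. \tag{1}
$$

Let $\alpha^*$ be any minimizer.

**Divide step.** Partition the indices into clusters $\mathcal V_1,\dots,\mathcal V_k$, and let $\pi(i)$ denote the cluster of $i$. Write $\alpha_{(c)}\in\mathbb R^n$ for $\alpha$ with its entries outside $\mathcal V_c$ set to zero. Training an SVM on cluster $c$ means minimizing the same function $f$ over the face $B_c=\{\alpha_{(c)}:\alpha\in B\}$. A *concatenated solution* is thus any $\bar\alpha\in B$ such that $\bar\alpha_{(c)}$ minimizes $f$ on $B_c$ for every $c$. Summing over ordered pairs, put

$$
D(\pi)=\sum_{i,j:\,\pi(i)\ne\pi(j)}|K_{ij}|.
$$

**Theorem 1** (Hsieh, Si and Dhillon). *For every partition $\pi$,*

$$
0\le f(\bar\alpha)-f(\alpha^*)\le\tfrac12C^2D(\pi). \tag{2}
$$

*If $\sigma_n>0$, then also $\|\alpha^*-\bar\alpha\|_2^2\le C^2D(\pi)/\sigma_n$.*

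**Proof.** If $u$ minimizes $f$ on a convex set containing $v$, then $f(u)\le f(\frac{u+v}2)$, so

$$
f(v)-f(u)\ \ge\ f(u)+f(v)-2f\big(\tfrac{u+v}2\big)\ =\ \tfrac14(v-u)^TQ(v-u)\ \ge\ \tfrac{\sigma_n}4\|v-u\|_2^2. \tag{3}
$$

Applied on $B$ and on each $B_c$, this shows that both gaps

$$
G=f(\bar\alpha)-f(\alpha^*),\qquad L=\sum_{c=1}^k\big[f(\alpha^*_{(c)})-f(\bar\alpha_{(c)})\big]
$$

are at least $\frac{\sigma_n}4\|\alpha^*-\bar\alpha\|_2^2\ge0$. In their sum the linear terms and the within-cluster quadratic terms cancel, leaving

$$
G+L=\tfrac12\sum_{i,j:\,\pi(i)\ne\pi(j)}Q_{ij}\,(\bar\alpha_i\bar\alpha_j-\alpha_i^*\alpha_j^*)\ \le\ \tfrac12C^2D(\pi), \tag{4}
$$

since both products lie in $[0,C^2]$. Hence $G$ and $\frac{\sigma_n}2\|\alpha^*-\bar\alpha\|_2^2$ are each at most $\frac12C^2D(\pi)$. ∎

Keeping $L$ is what makes the midpoint sufficient. Applying (3) to $G$ alone would give only $2C^2D(\pi)/\sigma_n$. The original proof obtains the missing factor of two from the KKT conditions. Here it comes from $L$, which is already present in the objective comparison.

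**A sharper distance bound.** At the cost of taking one limit, the same argument gains another factor of two. Write $\Delta=\alpha^*-\bar\alpha$.

**Theorem 2.** *For every partition $\pi$,*

$$
\Delta^TQ\Delta+\sum_{c=1}^k\Delta_{(c)}^TQ\Delta_{(c)}\le C^2D(\pi).
$$

*In particular, if $\sigma_n>0$, then $\|\alpha^*-\bar\alpha\|_2^2\le C^2D(\pi)/(2\sigma_n)$.*

**Proof.** For $u,v$ as in (3) and $0<t\le1$,

$$
0\le\frac{f(u+t(v-u))-f(u)}{t}=f(v)-f(u)-\frac{1-t}2(v-u)^TQ(v-u).
$$

Letting $t\to0$ gives the familiar quadratic growth inequality

$$
f(v)-f(u)\ge\tfrac12(v-u)^TQ(v-u). \tag{5}
$$

Thus $2G\ge\Delta^TQ\Delta$ and $2L\ge\sum_c\Delta_{(c)}^TQ\Delta_{(c)}$, and each right-hand side is at least $\sigma_n\|\Delta\|_2^2$. Now apply (4). ∎

**Support vectors.** Hsieh et al. also show that a sample with a large enough local margin is not a support vector of (1). Theorem 2 gives such a criterion with no explicit dependence on $n$ or $\sigma_n$. For $i\in\mathcal V_c$, let

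$$
g_i=(Q\bar\alpha_{(c)})_i-1,\qquad D_i=\sum_{j\notin\mathcal V_c}|K_{ij}|.
$$

Here $g_i$ is the $i$-th partial derivative of the subproblem objective at its solution.

**Theorem 3.** *If $g_i>CD_i+C\sqrt{K_{ii}D(\pi)}$, then $\alpha_i^*=0$.*

**Proof.** The Cauchy–Schwarz inequality for the semidefinite form $Q$, together with Theorem 2, gives

$$
|(Q\Delta)_i|\le\sqrt{Q_{ii}\,\Delta^TQ\Delta}\le C\sqrt{K_{ii}D(\pi)}.
$$

Therefore

$$
\nabla_if(\alpha^*)=g_i+\sum_{j\notin\mathcal V_c}Q_{ij}\bar\alpha_j+(Q\Delta)_i\ \ge\ g_i-CD_i-C\sqrt{K_{ii}D(\pi)}\ >\ 0.
$$

If $\alpha_i^*$ were positive, decreasing it slightly would keep $\alpha^*$ feasible and lower $f$. ∎

Theorem 2 of Hsieh et al. reaches the same conclusion from the hypotheses $\bar\alpha_i=0$ and

$$
g_i>CD(\pi)+CK_{\max}\sqrt{nD(\pi)/\sigma_n},\qquad K_{\max}=\max_jK_{jj}.
$$

Since $D_i\le D(\pi)$ and $\sigma_n\le K_{ii}\le K_{\max}$, their hypotheses imply ours.

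## 4 The Bound with Multiple Levels

Multilevel DC-SVM starts each level from the solution of the level below. The data are clustered afresh each time, so consecutive partitions need not be nested. Because our argument treats the two problems symmetrically, it applies to any pair of partitions.

For a partition $\pi$, let $f_\pi(\alpha)=\sum_cf(\alpha_{(c)})$, summed over its clusters. Let $\bar\alpha$ and $\bar\alpha'$ be concatenated solutions for partitions $\pi$ and $\pi'$, and let $S$ be the union of their supports. Define $D_S(\pi,\pi')$ as the sum of $|K_{ij}|$ over the ordered pairs $i,j\in S$ that share a cluster in exactly one of the two partitions.

**Theorem 4.** *For any partitions $\pi$ and $\pi'$,*

$$
0\le f_{\pi'}(\bar\alpha)-f_{\pi'}(\bar\alpha')\le\tfrac12C^2D_S(\pi,\pi'),
\qquad
2\sigma_n\|\bar\alpha-\bar\alpha'\|_2^2\le C^2D_S(\pi,\pi').
$$

**Proof.** Applying (5) on the faces belonging to each partition shows that both gaps

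$$
G=f_{\pi'}(\bar\alpha)-f_{\pi'}(\bar\alpha'),\qquad L=f_\pi(\bar\alpha')-f_\pi(\bar\alpha)
$$

are at least $\frac{\sigma_n}2\|\bar\alpha-\bar\alpha'\|_2^2$. Their sum is

$$
G+L=\tfrac12\sum_{i,j}\big(\mathbf 1[\pi'(i)=\pi'(j)]-\mathbf 1[\pi(i)=\pi(j)]\big)\,Q_{ij}\,(\bar\alpha_i\bar\alpha_j-\bar\alpha_i'\bar\alpha_j').
$$

Only pairs counted in $D_S(\pi,\pi')$ contribute, so $G+L\le\frac12C^2D_S(\pi,\pi')$. Both claims follow. ∎

**Adaptive clustering.** When $\pi'$ has a single cluster, $f_{\pi'}=f$ and we may take $\bar\alpha'=\alpha^*$. Then $D_S(\pi,\pi')$ is the sum $D(\pi)$ restricted to the local and global support vectors. This recovers Theorem 3 of Hsieh et al., the basis of their adaptive clustering, with its distance bound halved.

## 5 Extremal Examples

Hsieh et al. examine the tightness of (2) experimentally. The following construction determines the worst-case constants.

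**Theorem 5.** *Neither the upper bound in (2) nor the bound $C^2D(\pi)/(2\sigma_n)$ of Theorem 2 remains valid when multiplied by a constant less than one. This holds even for two clusters and a positive definite kernel matrix.*

**Proof.** Let $N\ge4$, $n=N+1$, $C=1$, $\mathcal V_1=\{1,\dots,N\}$ and $\mathcal V_2=\{n\}$. For $N^{-1/2}\le\varepsilon<1$, set $\lambda=\varepsilon\sqrt N\ge1$ and

$$
Q=(1-\varepsilon)I+\varepsilon ww^T,\qquad w=(N^{-1/2},\dots,N^{-1/2},1)^T.
$$

For any labels, $K=\operatorname{diag}(y)Q\operatorname{diag}(y)$ is positive definite, so it is the linear kernel matrix of $n$ vectors. We have $\sigma_n=1-\varepsilon$ and $D(\pi)=2\lambda$.

Since $Qe_{(1)}=(1,\dots,1,\lambda)^T$ and $Q_{nn}=1$, each subproblem has zero gradient at its all-ones vector. By strict convexity, $\bar\alpha=e$. For every $\alpha\in B$,

$$
f(\alpha)-f(e_{(1)})=(\lambda-1)\alpha_n+\tfrac12(\alpha-e_{(1)})^TQ(\alpha-e_{(1)})\ge0.
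$$

Hence $\alpha^*=e_{(1)}$, $\|\alpha^*-\bar\alpha\|_2^2=1$ and $f(\bar\alpha)-f(\alpha^*)=\lambda-\frac12$. The ratios of the errors to their bounds are

$$
\frac{f(\bar\alpha)-f(\alpha^*)}{C^2D(\pi)/2}=1-\frac1{2\lambda},
\qquad
\frac{\|\alpha^*-\bar\alpha\|_2^2}{C^2D(\pi)/(2\sigma_n)}=\frac{1-\varepsilon}{\lambda}.
$$

As $N\to\infty$, the first ratio tends to one for $\varepsilon=\frac12$, and the second tends to one for $\varepsilon=N^{-1/2}$. ∎

## 6 Conclusions

Both parts of the main DC-SVM theorem follow from one midpoint inequality and one cancellation, provided the local gap is kept alongside the global one. Moving the comparison point toward the minimizer gives the optimal distance constant. It also yields a support vector test that applies to singular kernel matrices, and a bound between any two levels of the algorithm.
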